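# Optimal First-Order Bounds for Positive-Unlabeled Learning from Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-unlabeled (PU) learning trains a binary classifier without negative examples. For imbalanced data, Su, Chen and Xu replaced the class prior $\pi$ in the risk by a larger prior $\pi'$. They proved an estimation error bound of order $1/\sqrt{n_p}+1/\sqrt{n_u}$ and asked for a theory sensitive to the difference between the two priors. This paper gives such a theory for symmetric Lipschitz losses and real-valued classes of bounded Rademacher complexity. We construct a learner whose estimation error shrinks with the best risk in the class, down to order $1/n_p+1/n_u$ up to one logarithm. No smoothness or noise condition is needed. A lower bound matches the result up to a universal constant, logarithm included, whenever the unlabeled sample is expected to hold at least as many positives as the labeled one. In this regime the leading term has weight $\pi'$, while the logarithmic term has weight at most $\pi$.

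## 1 Introduction

A registry for a rare disease lists confirmed patients, but it does not certify anyone as healthy. A screening model must therefore be trained from positive (P) data and unlabeled (U) data, with no negative (N) data. Because patients are rare, ordinary accuracy is also a poor objective. Su *et al.* [2021] addressed both difficulties by estimating, from PU data, the risk that would result from oversampling the positive class. Their Theorem 2 bounds the estimation error of the empirical minimizer. That bound stays the same whether the best classifier in the class is almost perfect or no better than guessing.

Related guarantees fall into three categories. The first uses uniform convergence for unbiased or corrected risk estimators [du Plessis *et al.*, 2014; Niu *et al.*, 2016; Kiryo *et al.*, 2017]. These results cover real-valued classes and give square-root rates. Such rates are nearly optimal in the worst case [Mansouri and Ben-David, 2025], but they do not improve on easy problems.

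The second category obtains faster rates from extra assumptions. Liu *et al.* [2002] assume that a VC class contains a perfect classifier. Coudray *et al.* [2023] study one-sample PU learning under Massart noise, with the Bayes classifier in the class. Aghbalou *et al.* [2023] give fast rates for the balanced risk when N data are available.

The third category consists of *first-order* bounds, which shrink with the best risk in the class. Srebro *et al.* [2010] prove one for real-valued classes. It needs a smooth loss and multiplies the squared complexity by $\log^3 n$. Mathiasen *et al.* [2026], improving on Hanneke *et al.* [2024], obtain the optimal first-order bound for binary VC classes, with no logarithm. Both results are fully supervised. They can be applied to separating P data from U data, but even a perfect classifier then pays for every positive hidden in U.

In this paper, we remove that cost and determine what remains. Our contributions are the following.

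- We prove a high-probability first-order bound for the balanced risk. It covers all sample sizes, all priors $\pi\le\pi'$, and nonsmooth losses.
- We prove a lower bound against all learners. It matches the upper bound up to a constant when $n_p\le\pi n_u$, and in two further regimes. In particular, the logarithm-free supervised rate is impossible in PU learning.
- We show that the empirical minimizer of Su *et al.* [2021] can be polynomially worse than the new learner.

## 2 Methodology

### 2.1 Formulation and Background

Let $P$ and $N$ be the class-conditional distributions, and let $U=\pi P+(1-\pi)N$. We observe independent samples of sizes $n_p$ from $P$ and $n_u$ from $U$. The priors $0<\pi\le\pi'<1$ are known. The case $\pi'=\pi$ is ordinary PU learning. Writing $Q[\cdot]$ for expectation under $Q$, the balanced risk is

$$\mathcal R(g)=\pi'P[\ell(g,+1)]+(1-\pi')N[\ell(g,-1)].$$

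Let $g^*$ minimize $\mathcal R$ over a class $\mathcal G$. We take the existence of $g^*$ and measurability for granted, and make two assumptions.

**(A1)** The loss is $L_\ell$-Lipschitz and symmetric: $\ell(t,+1)+\ell(t,-1)=1$. It is normalized so that $\ell(\cdot,-1)$ has infimum $0$ and supremum $1$.

**(A2)** For some $D\ge1$, the Rademacher complexity $\mathfrak R_{n,Q}(\mathcal G)=\mathbb E\sup_g\frac1n\sum_i\epsilon_ig(x_i)$ satisfies $L_\ell\mathfrak R_{n,Q}(\mathcal G)\le\sqrt{D/n}$ for all $n$ and all distributions $Q$.

Assumption (A1) covers the sigmoid loss and the ramp loss $\operatorname{clip}((1-yt)/2)$, where $\operatorname{clip}$ is projection onto $[0,1]$. Assumption (A2) is the usual way to turn a Rademacher bound into a rate [Niu *et al.*, 2016]. It holds for VC classes, and for norm-bounded kernel models and networks on bounded inputs.

Throughout, $C$ and $c$ are positive universal constants that may change between occurrences. For $\delta\in(0,1)$, put

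$$b=\frac{1-\pi'}{1-\pi},\qquad a=\pi'+b\pi,\qquad \iota=\ln\frac{40}{\delta}.$$

Since $b\pi\le\pi'$, we have $2b\pi\le a\le2\pi'$. With $f=\ell(g,-1)$, the risk equals

$$R(f):=\pi'P[1-f]+(1-\pi')N[f]=aP[1-f]+bU[f]-b\pi. \tag{1}$$

The estimator $\widehat g_{\rm PU}$ of Su *et al.* [2021] minimizes the empirical version of the last expression. Under (A2), their theorem gives, with probability at least $1-\delta$,

$$\mathcal R(\widehat g_{\rm PU})-\mathcal R(g^*)\le C\left(\pi'\sqrt{\frac{D+\iota}{n_p}}+b\sqrt{\frac{D+\iota}{n_u}}\right). \tag{2}$$

Our bounds use the quantities

$$\varepsilon=\frac{\pi'}{n_p}+\frac b{n_u},\qquad \beta=\frac{b\pi}{n_p}+\frac b{n_u}\le\varepsilon,$$

$$\Delta(r)=(D+\iota)\,\varepsilon+D\beta\ln\Big(1+\frac{b\pi}{r}\Big).$$

### 2.2 Algorithm

By Eq. (1), PU learning is weighted classification of P against U, in which the loss of $f$ is $R(f)+b\pi$. A supervised first-order bound would therefore depend on $\mathcal R(g^*)+b\pi$. To remove $b\pi$, we first set aside a region on which predicting "positive" is nearly as good as following $g^*$.

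We use two subroutines, constructed in the supplementary material.

- $\mathrm{Fit}(\lambda_p,\lambda_u,w,\gamma)$ competes with the class, up to a factor $1+O(\gamma)$, for the loss $\lambda_pP[w(1-f)]+\lambda_uU[wf]$.
- $\mathrm{Screen}(V,k,\gamma)$ returns a $[0,1]$-valued function supported on $V$ that describes the region to set aside.

---

**Algorithm 1** ScreenedPU

**Input:** P data and U data
**Parameter:** $\pi,\pi',D,\delta$ and a risk level $r\ge\Delta(r)$
**Output:** a score function $\widehat g$

1. If $\min\{n_p,n_u\}<6\iota$, let $\widehat f$ be whichever of the constants $0$ and $1$ has smaller risk, and go to Step 6.
2. Set $\gamma=\sqrt{\Delta(r)/r}$.
3. Compute $f_1=\mathrm{Fit}(\pi'/r,\ b/(b\pi+r),\ 1,\ 1)$ and set $V=\{f_1\ge1/2\}$.
4. Compute $s=\mathrm{Screen}(V,\ 3r/\beta,\ \gamma)$.
5. Compute $f_2=\mathrm{Fit}(a,\ b,\ 1-s,\ \gamma)$ and set $\widehat f=s+(1-s)f_2$.
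6. Return $\widehat g$ with $|\ell(\widehat g(x),-1)-\widehat f(x)|\le\varepsilon$ for all $x$.

---

Each call uses fresh data, and Step 6 is possible by (A1). The learner is randomized, and its output need not lie in $\mathcal G$. We make no claim of computational efficiency.

### 2.3 Theoretical Properties

**Theorem 1.** *Assume (A1) and (A2). Let $r\ge\Delta(r)$ and $r\ge\min\{\mathcal R(g^*),\pi',1-\pi'\}$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal R(\widehat g)-\mathcal R(g^*)\le C\sqrt{r\,\Delta(r)}.$$

Put $\Delta_*=\Delta(\max\{\mathcal R(g^*),\varepsilon\})$. Since $\Delta$ is decreasing, the level $r=\max\{\mathcal R(g^*),\Delta_*\}$ is admissible, and it gives

$$\mathcal R(\widehat g)-\mathcal R(g^*)\le C\Big(\sqrt{\mathcal R(g^*)\Delta_*}+\Delta_*\Big).$$

At the other extreme, $r=\min\{\pi',b\}$ needs no knowledge of $\mathcal R(g^*)$ and recovers the rate in Eq. (2). If this level is below $\Delta(r)$, a constant classifier already attains that rate.

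For the lower bound, take the domain $\{x_+,x_-\}\cup\mathbb N$ and the class

$$\mathcal G_D=\{g_v:\|v\|_2^2\le D\},\qquad g_v(x_\pm)=\pm1,\quad g_v(j)=1-2v_j.$$

With the ramp loss, $L_\ell=1/2$, and (A2) follows from the Cauchy–Schwarz inequality. Define

$$\Delta^-(r)=(D+\iota)\,\varepsilon+\frac{Db\pi}{n_p}\ln\Big(1+\frac{b\pi}r\Big).$$

**Theorem 2.** *Consider $\mathcal G_D$ with the ramp loss. Let $\delta\le1/8$ and $\Delta^-(r)\le r\le\min\{\pi',1-\pi'\}$. For every learner, possibly randomized and with output outside $\mathcal G_D$, there are $P$ and $N$ with $\mathcal R(g^*)\le r$ such that, with probability greater than $\delta$,*

$$\mathcal R(\widehat g)-\mathcal R(g^*)\ge c\sqrt{r\,\Delta^-(r)}.$$

We have $\Delta(r)\le2\Delta^-(r)$, so the two theorems match, under any one of the conditions

$$n_p\le\pi n_u,\qquad r\ge b\pi,\qquad \pi'n_u\ge b\,n_p\ln(1+b\pi/r).$$

The first holds in the experiments of Su *et al.* [2021], where $n_p=1000$ and $\pi n_u=5000$. Under it, for fixed $\delta$, the minimax estimation error has order

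$$\sqrt{\frac{rD}{n_p}\left(\pi'+b\pi\ln\Big(1+\frac{b\pi}{r}\Big)\right)}. \tag{3}$$

When all three conditions fail, our bounds can differ by a factor of order at most $\sqrt{1+\ln(1+b\pi/r)}$.

For binary-valued classes, the logarithm leaves the square root. This includes $\pm1$-valued VC classes, on which the ramp loss is the zero-one loss.

**Corollary 3.** *In Theorem 1, suppose also that $\ell(g(x),-1)\in\{0,1\}$ for all $g\in\mathcal G$ and all $x$. With different parameters in Steps 4 and 5, the bound becomes*

$$C\big(\sqrt{r(D+\iota)\varepsilon}+\Delta(r)\big).$$

*Under the conditions of Theorem 2, a binary-valued subclass of $\mathcal G_D$ has the lower bound $c\big(\sqrt{r(D+\iota)\varepsilon}+\Delta^-(r)\big)$.*

The proofs are in the supplementary material.

**Unknown risk level.** Run Algorithm 1 on half of the data at the levels $r_0,2r_0,4r_0,\ldots$, where $r_0=\Delta(r_0)$, stopping at the first level above $1$. This gives $J=O(\ln(e+1/\varepsilon))$ candidates. Select the one with the smallest empirical risk on the other half.

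Both $\pi'P[|f-f'|]$ and $bU[|f-f'|]$ are at most $R(f)+R(f')$. Hence the estimate of $R(f)-R(f')$ has variance at most $C\varepsilon(R(f)+R(f'))$, and its summands are at most $C\varepsilon$ in size. Let $r$ be the smallest level that is at least $\mathcal R(g^*)$. Applying Bernstein's inequality to the $J$ comparisons with that candidate shows that selection adds at most $C(\sqrt{r\varepsilon\ln(J/\delta)}+\varepsilon\ln(J/\delta))$, with further failure probability $\delta$. Thus not knowing $r$ only adds an iterated logarithm to $D+\iota$.

## 3 Comparisons

The comparisons in this section are analytical.

**The empirical minimizer.** A sharper analysis of $\widehat g_{\rm PU}$ cannot give Theorem 1. We adapt an example of Srebro *et al.* [2010]. Take $\mathcal G_D$ with $D\le n_p$, let $P$ be uniform on $\{1,\ldots,2n_p\}$, and let $N$ be concentrated on $x_-$. Then $g_0$ has zero risk.

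With probability tending to one as $n_u\to\infty$, each of these $2n_p$ points has empirical U-frequency between $1/2$ and $3/2$ times its mean. Setting $v_j=\sqrt{D/n_p}$ on $n_p$ points absent from the P sample then lowers the empirical risk, relative to $g_0$, by at least $\frac14b\pi\sqrt{D/n_p}$. No $g$ lowers it by more than $\frac32b\pi P[\ell(g,+1)]$. Every empirical minimizer therefore satisfies

$$\mathcal R(\widehat g_{\rm PU})\ge\frac{\pi'}6\sqrt{\frac D{n_p}}.$$

For fixed $\delta$, Algorithm 1 has risk $O\big(D(\pi'+b\pi\ln(1+n_p))/n_p\big)$ on the same problem.

**Learning with N data.** Suppose $\lceil(1-\pi)n_u\rceil$ labeled negatives were available. Lemma 5 below, with $N$ in place of $U$, would give error $C\sqrt{r(D+\iota)\varepsilon}$. For fixed $\delta$, the PU rate in Eq. (3) exceeds this by a factor of order

$$\sqrt{1+\frac{\ln(1+b\pi/r)}{\Omega}},\qquad \Omega=\frac{\pi'(1-\pi)}{\pi(1-\pi')}.$$

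Here $\Omega$ is exactly the factor by which positives must be oversampled to move the prior from $\pi$ to $\pi'$. For ordinary PU learning, $\Omega=1$ and the full logarithm is paid. For the balanced objective, PU data attain the supervised bound as soon as $\Omega$ exceeds that logarithm.

## 4 Conclusion

We replaced the square-root bound for imbalanced PU learning by a first-order bound. We also found the minimax rate when U data are plentiful. The rate separates the roles of the two priors: $\pi'$ weights the supervised term, and $\pi$ weights a logarithmic cost of having no negative labels.

Three questions remain. Our lower bound does not match the logarithm on the $1/n_u$ term. Our complexity assumption is uniform over distributions, whereas the theorem of Su *et al.* [2021] also has a distribution-dependent form. Finally, we do not know whether an efficient method attains the same rate.

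## References

[Aden-Ali *et al.*, 2023] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

[Aghbalou *et al.*, 2023] A. Aghbalou, F. Portier, and A. Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? *arXiv*, 2310.14826, 2023.

[Auer and Ortner, 2007] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *MLJ*, 66, 2007.

[Cesa-Bianchi *et al.*, 2007] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *MLJ*, 66, 2007.

[Coudray *et al.*, 2023] O. Coudray, C. Keribin, P. Massart, and P. Pamphile. Risk bounds for positive-unlabeled learning under the selected at random assumption. *JMLR*, 24, 2023.

[du Plessis *et al.*, 2014] M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. In *NIPS*, 2014.

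[Freund *et al.*, 1997] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

[Hanneke *et al.*, 2024] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. In *FOCS*, 2024.

[Haussler, 1995] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *JCTA*, 69, 1995.

[Kiryo *et al.*, 2017] R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. In *NIPS*, 2017.

[Liu *et al.*, 2002] B. Liu, W. S. Lee, P. S. Yu, and X. Li. Partially supervised classification of text documents. In *ICML*, 2002.

[Mansouri and Ben-David, 2025] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. *arXiv*, 2507.07354, 2025.

[Mathiasen *et al.*, 2026] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. *arXiv*, 2608.06363, 2026.

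[Moran and Yehudayoff, 2016] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *JACM*, 63, 2016.

[Niu *et al.*, 2016] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, and M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In *NIPS*, 2016.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

[Srebro *et al.*, 2010] N. Srebro, K. Sridharan, and A. Tewari. Optimistic rates for learning with a smooth loss. *arXiv*, 1009.3896, 2010.

[Su *et al.*, 2021] G. Su, W. Chen, and M. Xu. Positive-unlabeled learning from imbalanced data. In *IJCAI*, 2021.

# Supplementary Material

We use symmetrization, contraction and Sauer's lemma in their standard forms [Shalev-Shwartz and Ben-David, 2014]. The $\epsilon_i$ are independent uniform signs.

## A Preliminaries

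Define the enlarged class

$$\mathcal F=\{\operatorname{clip}(\alpha\,\ell(g,-1)+\alpha'):g\in\mathcal G,\ 0\le\alpha\le2,\ |\alpha'|\le1\}.$$

**Lemma 1.** *For all $x_1,\ldots,x_n$, with repetitions allowed, and all $w\in\mathbb R^n$,*

$$\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_iw_if(x_i)\le6\sqrt D\,\|w\|_2. \tag{4}$$

*The same holds for the class $1-\mathcal F$.*

*Proof.* Assume $\|w\|_2=1$, and let $Q$ choose $x_i$ with probability $w_i^2$. Contraction and (A2) give $\sqrt t\,\mathfrak R_{t,Q}(\ell(\mathcal G,-1))\le\sqrt D$. As $t\to\infty$, the left side tends to $\mathbb E\sup_g\sum_i\xi_iw_i\ell(g(x_i),-1)$, with independent standard Gaussians $\xi_i$. This follows from the central limit theorem, because the supremum is Lipschitz in the normalized signed counts and these have bounded second moments.

Let $Z=\sup_g\sum_i\epsilon_iw_i\ell(g(x_i),-1)$. Jensen's inequality and $\mathbb E|\xi_i|\ge1/\sqrt2$ give $\mathbb EZ\le\sqrt{2D}$. Comparing $Z$ with the sum for one fixed $g$ gives $\mathbb E\max\{Z,0\}\le\sqrt{2D}+1$. After removing $\operatorname{clip}$ by contraction, the left side of (4) is at most $2(\sqrt{2D}+1)+1\le6\sqrt D$. The last claim follows from the symmetry of the signs. □

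Call a value *fractional* if it lies in $(0,1)$. The next lemma provides a comparator that is rarely fractional.

**Lemma 2.** *Under the conditions of Theorem 1, some $f^\circ\in\mathcal F$ has $R(f^\circ)\le\min\{\mathcal R(g^*),r\}$, and its fractional set $E$ satisfies $\pi'P(E)\le2r$ and $(1-\pi')N(E)\le2r$.*

*Proof.* Let $f^*$ have the smallest risk among $\ell(g^*,-1)$, $0$ and $1$. Then

$$r\ge R(f^*)=\int_0^1\big(\pi'P(f^*\le u)+(1-\pi')N(f^*>u)\big)\,du.$$

By monotonicity, the $u\in(0,1)$ for which both summands are at most $2r$ form an interval. Call its endpoints $u_0$ and $u_1$. The integrand exceeds $2r$ outside it, so $u_1-u_0\ge1/2$. Set

$$f^\circ=\operatorname{clip}\Big(\frac{f^*-u_0}{u_1-u_0}\Big)\in\mathcal F.$$

Its risk is the average of the integrand over the interval. Only values above $R(f^*)$ were discarded, so $R(f^\circ)\le R(f^*)$. Finally, $E=\{u_0<f^*<u_1\}$, and the two bounds follow by letting $u\uparrow u_1$ and $u\downarrow u_0$. □

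## B The Subroutine Fit

Consider a list of instances $x_i$ with marks $y_i\in\{0,1\}$. Mark $1$ will mean "from the P sample" and mark $0$ "from the U sample". A *leave-one-out rule* assigns to each position a number $s_i\in[0,1]$, which may depend on all instances and on all marks except $y_i$. Averaging over the orderings of the list makes a rule equivariant under permutations, and it preserves inequalities that are affine in $(s_i)$. We always perform this averaging.

The next proof is the random-half argument of Mathiasen *et al.* [2026], written in dual form for real-valued classes.

**Lemma 3.** *For a $[0,1]$-valued class satisfying (4) and any $\gamma\in(0,1]$, there is a leave-one-out rule such that, for all marks $y$,*

$$\sum_i|s_i-y_i|\le(1+\gamma)\rho(y)+CD/\gamma,\qquad \rho(y)=\inf_f\sum_i|f(x_i)-y_i|.$$

*Proof.* Fix the instances and replace the class by the closure of its restriction to them. The loss is affine in the rule. By the minimax theorem, it suffices to prove the inequality in expectation under an arbitrary distribution $\mu$ on $y$, with a rule that may depend on $\mu$. The least expected loss is $B=\sum_iB_i$, where

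$$B_i=\sum_{y_{-i}}\min\{\mu(y_{-i},0),\mu(y_{-i},1)\}.$$

Let $y^i$ be $y$ with mark $i$ flipped, and set $w_i(y)=\min\{1,\mu(y^i)/\mu(y)\}$. Then $\mathbb Ew_i=2B_i$. Moreover, $\mathbb E[w_i|s_i-y_i|]=B_i$ for *every* $[0,1]$-valued function $s_i$ of $y_{-i}$.

Let $T=\{i:\epsilon_i=-1\}$ be independent of $y$. Let $f^T$ minimize the loss on $T$, chosen as a function of $(T,y_T)$, and write $l_i=|f^T_i-y_i|$. For $i\notin T$, the value $f^T_i$ does not depend on $y_i$. Hence

$$\frac B2=\mathbb E\sum_{i\notin T}w_il_i=\mathbb E\sum_{i\in T}w_il_i+\mathbb E\sum_i\epsilon_iw_il_i\le\frac{\mathbb E\rho}2+6\sqrt{2DB}.$$

The first term is bounded using $w_i\le1$ and the optimality of $f^T$. For the second, condition on $y$, write $|f_i-y_i|=y_i+(1-2y_i)f_i$, and use (4) with $\mathbb E\|w\|_2^2\le2B$. Thus $B\le\mathbb E\rho+\gamma B/2+CD/\gamma$. Rearranging proves the claim. □

**Streams.** Let $n_0=n_p+n_u$. Given numbers $m_p\le n_p$ and $m_u\le n_u$ and a $[0,1]$-valued function $w$, a *stream* consists of $2n_0$ independent items generated as follows.

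An item requests a fresh P point with probability $m_p/(12n_0)$, requests a fresh U point with probability $m_u/(12n_0)$, and is otherwise blank. A requested point $x$ is kept, with its mark, with probability $w(x)$. Otherwise the item is blank. Rules ignore blank items. For now we treat the supply of points as unlimited; Section D bounds the probability of running out.

Given a rule, let $s^{(t)}(x)$ be its value at $x$ when $x$ is appended to the first $t-1$ items. The *output* of the rule is

$$\bar s=\frac1{n_0}\sum_{t=n_0+1}^{2n_0}s^{(t)}.$$

For a function $\varphi(s,x,y)\in[0,1]$ that is affine in $s$, define

$$\langle\varphi\rangle=m_pP[w\,\varphi(\bar s,\cdot,1)]+m_uU[w\,\varphi(\bar s,\cdot,0)].$$

Let $S_t(\varphi)$ be the sum of $\varphi(s_i,x_i,y_i)$ when the rule is applied to the first $t$ items. The following conversion uses the forward and reverse martingale argument of Aden-Ali *et al.* [2023], also used by Mathiasen *et al.* [2026].

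**Lemma 4.** *Fix two such functions $\varphi,\psi$ and numbers $\gamma\in(0,1]$, $\kappa\in[0,2]$ and $B\ge0$. Outside an event of probability $8e^{-\iota}$, if $S_t(\varphi)\le\kappa S_t(\psi)+B$ for all $t$, then*

$$\langle\varphi\rangle\le(1+\gamma)^2\kappa\langle\psi\rangle+C(B+\iota/\gamma).$$

*Proof.* Let $\xi_t\in[0,1]$ be adapted variables with conditional means $\mu_t$. For every real $\lambda$, the process $\exp(\lambda\sum\xi_t-(e^\lambda-1)\sum\mu_t)$ is a supermartingale. Take $\lambda=\pm\gamma/3$. With probability at least $1-2e^{-\iota}$, each of $\sum\xi_t$ and $\sum\mu_t$ is at most $1+\gamma/3$ times the other, plus $C\iota/\gamma$.

Apply this to $\xi_t=\varphi(s^{(t)}(x_t),x_t,y_t)$ for $n_0<t\le2n_0$, with $\xi_t=0$ on blanks. In forward time, the conditional means sum to $\langle\varphi\rangle/12$, because $\varphi$ is affine in $s$.

In reverse time, condition on the multiset of the first $t$ items and on all later items. By equivariance, this determines $\xi_{t+1},\ldots,\xi_{2n_0}$. By exchangeability, the conditional mean of $\xi_t$ is $S_t(\varphi)/t$.

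So with probability at least $1-4e^{-\iota}$, each of $\langle\varphi\rangle/12$ and $\sum_{t>n_0}S_t(\varphi)/t$ is at most $1+\gamma$ times the other, plus $C\iota/\gamma$. The same holds for $\psi$. The claim follows from $\sum_{t=n_0+1}^{2n_0}1/t\le1$. □

To define $\mathrm{Fit}(\lambda_p,\lambda_u,w,\gamma)$, put $e_0=\lambda_p/n_p+\lambda_u/n_u$. Form the stream with $m_p=\lambda_p/e_0$, $m_u=\lambda_u/e_0$ and weight $w$. Return the output of the rule of Lemma 3 for $\mathcal F$.

**Lemma 5.** *Let $L(f)=\lambda_pP[w(1-f)]+\lambda_uU[wf]$. For each fixed $f\in\mathcal F$, with probability at least $1-8e^{-\iota}$, the output $\bar s$ of Fit satisfies*

$$L(\bar s)\le(1+7\gamma)L(f)+C(D+\iota)e_0/\gamma.$$

*Proof.* Apply Lemmas 3 and 4 with $\varphi=|s-y|$, $\psi=|f(x)-y|$ and $\kappa=1+\gamma$. Multiply by $e_0$ and use $(1+\gamma)^3\le1+7\gamma$. □

## C The Subroutine Screen

Fix instances $x_1,\ldots,x_n$ and a number $k\ge D$. Let $H_k$ be the set of vectors $h=(1-f(x_i))_{i\le n}$, with $f\in\mathcal F$, that have at most $k$ fractional coordinates. Put $\Phi(d)=d\ln(e+n/d)$. This function is increasing, and $\sum_{i\le d}\binom ni\le e^{2\Phi(d)}$.

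We first approximate the level sets of $H_k$ at the cost of a single logarithm. The first step of the proof adapts the packing argument of Haussler [1995]. The last step uses a minimax majority vote, as in Moran and Yehudayoff [2016].

**Lemma 6.** *Let $0\le u<u'\le1$, let $d=D/(u'-u)^2$, and let $l\ge0$ be an integer. There is a family $\mathcal C$ of subsets of $\{1,\ldots,n\}$, with $\ln|\mathcal C|\le C(l+1)\Phi(d)$, such that every $h\in H_k$ has a set $G\in\mathcal C$ satisfying*

$$\mathbf 1\{h_i\ge u'\}\le\mathbf 1\{i\in G\}\le\mathbf 1\{h_i>u\}$$

*for all but $C2^{-l}k$ indices $i$.*

*Proof.* **Step 1: a coarse partition.** For $h\in H_k$, let $y$ be a nearest Boolean vector, so that $\|h-y\|_1\le k/2$. Let $T$ contain each index independently with probability $p=D/k$.

Define $\widehat y$ from $(T,y_T)$ as follows. On $T$ it equals $y$. At $i\notin T$ it is the prediction of the rule of Lemma 3, for the class $1-\mathcal F$ and $\gamma=1$, on the list $T\cup\{i\}$. The set $T\cup\{i\}$ is $p/(1-p)$ times as likely as $T$. So $\mathbb E\|\widehat y-y\|_1$ equals $(1-p)/p$ times the expected leave-one-out loss on $T$, and

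$$\mathbb E\|\widehat y-y\|_1\le(pk+CD)/p\le C_1k$$

for a universal $C_1$. Also $\mathbb E\|(h-y)_T\|_1\le D/2$. Call $h$ *good* if $\|\widehat y-y\|_1\le4C_1k$ and $\|(h-y)_T\|_1\le2D$. By Markov's inequality, each $h$ is good with probability at least $1/2$.

Take a finite subset of $H_k$ whose pairwise $\ell_1$ distances exceed $(8C_1+1)k$. Fix $T$ for which at least half of its members are good. By the triangle inequality, good members have distinct patterns $y_T$. If these patterns shatter $m$ indices, then (4) gives $m/2-2D\le6\sqrt{Dm}$, so $m\le CD$. Sauer's lemma now bounds the size of the subset by $e^{C\Phi(D)}$.

A maximal such subset therefore yields a partition of $H_k$ into at most $e^{C\Phi(D)}$ cells of $\ell_1$ diameter at most $Ck$. Two vectors $h,h'$ in one cell differ in at most $2k+\|h-h'\|_1\le Ck$ coordinates.

**Step 2: base sets.** Let $m=\lceil192^2d\rceil$. Consider a cell together with at most $m$ constraints on distinct indices, each of the form $h'_i\le u$ or $h'_i\ge u'$. If some vector of the cell satisfies them, fix one such $h'$ and call $\{i:h'_i>(u+u')/2\}$ a *base set* of that cell. There are at most $e^{C\Phi(d)}$ base sets in total.

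Fix $h\in H_k$ and let $I=\{i:h_i\notin(u,u')\}$. Say that a set *errs* at $i\in I$ if its indicator differs from $\mathbf 1\{h_i\ge u'\}$. By Step 1, each base set of the cell of $h$ errs at no more than $Ck$ indices.

Let $\nu$ be any distribution on $I$. Define $\phi_i(t)=\max\{u'-t,0\}$ if $h_i\ge u'$, and $\phi_i(t)=\max\{t-u,0\}$ otherwise. Draw $m$ indices from $\nu$ and impose the constraints that $h$ satisfies there. The resulting $h'$ has zero empirical $\phi$-loss. By symmetrization, contraction and (4), its expected $\phi$-loss under $\nu$ is at most $12\sqrt{D/m}$. Each error costs at least $(u'-u)/2$. Hence some base set of the cell has $\nu$-error at most $24\sqrt{d/m}\le1/8$.

**Step 3: voting.** By the minimax theorem, some distribution over the base sets of this cell errs at each $i\in I$ with probability $p_i\le1/8$. It also satisfies $\sum_ip_i\le Ck$. The majority of $2l+1$ independent draws errs at $i$ with probability at most

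$$\binom{2l+1}{l+1}p_i^{\,l+1}\le2^{-l}p_i.$$

So some majority errs at no more than $C2^{-l}k$ indices. Outside $I$, the required inequalities hold automatically. Let $\mathcal C$ consist of all majorities of $2l+1$ base sets. □

Write $\sum_{\rm p}$ and $\sum_{\rm u}$ for sums over positions with marks $1$ and $0$. The next rule uses linear multiplicative updates [Cesa-Bianchi *et al.*, 2007] for experts that are active on only part of the domain [Freund *et al.*, 1997].

**Lemma 7.** *Let $\gamma\in(0,1]$ and $\Gamma=\gamma k+(D/\gamma)\ln(e+n/k)$. There is a leave-one-out rule such that, for all marks and all $h\in H_k$,*

$$\sum_{\rm u}s_ih_i\le1.9\sum_{\rm p}s_ih_i+C\Gamma, \tag{5}$$

$$\sum_{\rm p}(1-s_i)(1-h_i)\le0.76\sum_{\rm u}(1-s_i)(1-h_i)+C(k+\Gamma). \tag{6}$$

*Proof.* **Step 1: levels.** Put $\theta=1.05$ and $u_j=\gamma\theta^{j-1}$. Let $J\ge0$ be the largest index with $u_{J+1}\le1$. Set $c_0=u_2$, and $c_j=u_{j+2}-u_{j+1}$ for $1\le j\le J$. Since $c_0+\cdots+c_j=u_{j+2}$, every $t\in[0,1]$ satisfies

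$$t\le\gamma\mathbf 1\{0<t<1\}+\sum_jc_j\mathbf 1\{t\ge u_{j+1}\},\qquad \sum_jc_j\mathbf 1\{t>u_j\}\le\theta^2t. \tag{7}$$

Let $\mathcal C_j$ be the family of Lemma 6 for $(u,u',l)=(u_j,u_{j+1},j)$, and put $E_j=\ln(2(J+1)|\mathcal C_j|)$. The corresponding parameter is $d_j=\theta^{-2j}d_0$, with $d_0=441D/\gamma^2$. From the definition of $\Phi$,

$$\Phi(d_j)\le(j+1)\theta^{-2j}\Phi(d_0),\qquad \Phi(d_0)\le d_0\ln(e+n/k)+k.$$

We also have $c_j\le\gamma\theta^{j+1}$, $\sum_jc_j\le\theta$ and $\ln(2(J+1))\le C/\gamma$. Therefore

$$\sum_jc_j(E_j+2^{-j}k)\le\frac C\gamma+C\gamma\Phi(d_0)\sum_{j\ge0}(j+1)^2\theta^{-j}+C\gamma k\le C\Gamma. \tag{8}$$

Since $c_J\ge1/21$, this also gives $E_J\le C\Gamma$.

**Step 2: the rule.** Give each pair $(j,G)$ with $G\in\mathcal C_j$ two weights $W^+$ and $W^-$, both initially $e^{-E_j}$. The total weight is $1$. Process the positions in order.

At position $i$, let $A$ be the sum of $W^+$ over pairs with $i\in G$. Let $B$ be the sum of $W^-$ over pairs with $i\notin G$. Set $s_i=B/(A+B)$.

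Now read the mark, and put $z=0.1$ for a U point and $z=-0.15$ for a P point. Multiply the weights counted in $A$ by $1+zs_i$, and those counted in $B$ by $1-z(1-s_i)$.

All weights stay positive, and their total stays $1$ because $s_iA=(1-s_i)B$. Thus every final weight is at most $1$. Take logarithms and use $\ln(1+zs)\ge s\ln(1+z)$, valid for $z>-1$ and $s\in[0,1]$. For each $G\in\mathcal C_j$ this yields

$$\sum_{{\rm u},\,i\in G}s_i\le1.71\sum_{{\rm p},\,i\in G}s_i+11E_j, \tag{9}$$

$$\sum_{{\rm p},\,i\notin G}(1-s_i)\le0.76\sum_{{\rm u},\,i\notin G}(1-s_i)+8E_j. \tag{10}$$

Here we used $\ln(1/0.85)/\ln1.1<1.71$ and $\ln(1/0.9)/\ln1.15<0.76$.

**Step 3: combining the levels.** For $h\in H_k$, let $G_j\in\mathcal C_j$ be the set given by Lemma 6. By (9),

$$\sum_{\rm u}s_i\mathbf 1\{h_i\ge u_{j+1}\}\le1.71\sum_{\rm p}s_i\mathbf 1\{h_i>u_j\}+C(E_j+2^{-j}k).$$

Multiply by $c_j$ and sum over $j$. Then (7), (8) and $1.71\theta^2<1.9$ give (5).

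The indicator of $G_J$ equals $h$ outside at most $Ck$ positions, because $h$ has at most $k$ fractional coordinates. Hence (10), applied to $G_J$, gives (6). □

To define $\mathrm{Screen}(V,k,\gamma)$, form the stream with $m_p=b\pi/\beta\le n_p$, $m_u=b/\beta\le n_u$ and $w=\mathbf 1_V$. Return $\mathbf 1_V\bar s$, where $\bar s$ is the output of the rule of Lemma 7.

## D Proof of Theorem 1

Write $\Delta=\Delta(r)$. Step 6 changes the risk by at most $\varepsilon\le\sqrt{r\Delta}$, so it suffices to bound $R(\widehat f)$. If Step 1 applies, then $R(\widehat f)\le\min\{\pi',b\}\le6\iota\varepsilon\le6\sqrt{r\Delta}$.

Otherwise, view each sample as the start of an infinite i.i.d. sequence. The three streams together request at most $n_p/2$ P points and $n_u/2$ U points in expectation. By Chernoff's bound, they exhaust a sample with probability at most $e^{-n_p/6}+e^{-n_u/6}\le2e^{-\iota}$. On that event the algorithm may return anything.

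We analyze each call conditionally on the earlier ones. Let $f^\circ$ be given by Lemma 2, and put $h^\circ=1-f^\circ$.

**The set $V$.** We have $\pi'P[h^\circ]\le r$ and $bU[f^\circ]\le b\pi+r$. So in Step 3, $L(f^\circ)\le2$ and $(D+\iota)e_0\le(D+\iota)\varepsilon/r\le1$. Lemma 5 gives $L(f_1)\le C$, and Markov's inequality gives

$$\pi'P(V^c)\le Cr,\qquad bU(V)\le C(b\pi+r). \tag{11}$$

**Screening.** A sum of independent Bernoulli variables exceeds twice its mean plus $\iota$ with probability at most $e^{-\iota}$. We apply this twice to the stream of Step 4, using $r/\beta\ge D+\iota$.

First, by Lemma 2, the expected number of items at which $h^\circ$ is fractional is at most

$$\frac{b\pi P(E)+bU(E)}{6\beta}\le\frac r\beta.$$

So there are at most $k=3r/\beta$ such items. Second, by (11), there are at most $C(b\pi+r)/\beta$ nonblank items.

On these two events, Lemma 7 applies to $h^\circ$ on every prefix of the stream. We may use a common value of $\Gamma$ satisfying

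$$\beta\Gamma\le3\gamma r+\frac{CD\beta}\gamma\Big(1+\ln\Big(1+\frac{b\pi}r\Big)\Big)\le C\sqrt{r\Delta}.$$

Apply Lemma 4 to (5), with its parameter $\gamma$ set to $0.01$, and multiply by $\beta$. Since $1.9\cdot1.01^2<2$ and $2b\pi\le a$,

$$bU[sh^\circ]\le aP[sh^\circ]+C\beta(\Gamma+\iota). \tag{12}$$

Let $F=b\pi P[\mathbf 1_V(1-s)f^\circ]$. The same argument applied to (6) gives

$$F\le0.8\,bU[\mathbf 1_V(1-s)f^\circ]+C\beta(k+\Gamma+\iota)\le0.8(F+r)+Cr.$$

Thus $F\le Cr$. Together with (11), this shows that

$$b\pi P[(1-s)f^\circ]\le Cr. \tag{13}$$

**The final fit.** Let $L$ now denote the loss of Step 5. By (13),

$$L(f^\circ)\le2R(f^\circ)+b\pi P[(1-s)f^\circ]\le Cr.$$

Here $e_0\le2\varepsilon$, so Lemma 5 gives

$$L(f_2)-L(f^\circ)\le C\gamma r+C(D+\iota)\varepsilon/\gamma. \tag{14}$$

Since $\widehat f-f^\circ=sh^\circ+(1-s)(f_2-f^\circ)$, Eq. (1) yields

$$R(\widehat f)-R(f^\circ)=\big(bU[sh^\circ]-aP[sh^\circ]\big)+\big(L(f_2)-L(f^\circ)\big).$$

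By (12) and (14), this is at most $C\sqrt{r\Delta}$. Recall that $R(f^\circ)\le\mathcal R(g^*)$.

The failure probabilities are $2e^{-\iota}$ for exhaustion, $16e^{-\iota}$ for the two fits, $2e^{-\iota}$ for the two counts and $16e^{-\iota}$ for the two conversions. Their sum is less than $\delta$. □

## E Proof of Theorem 2

Write $\widehat f=\ell(\widehat g,-1)$. It suffices to obtain each summand of $\Delta^-(r)$ from a separate family of distributions. In each family, unassigned $P$-mass is placed on $x_+$ and unassigned $N$-mass on $x_-$.

**The terms $D\varepsilon$ and $\iota\varepsilon$.** We use the standard hypercube and two-point arguments. Let $d=\lfloor D\rfloor$. Give each of the points $1,\ldots,2d$ the $P$-mass $p=r/(2d\pi')$ and the $N$-mass $r/(2d(1-\pi'))$. Its $U$-mass is then $ap/b$.

For $\sigma\in\{\pm1\}^d$ and $0<\eta\le1/2$, perturb each pair $(2j-1,2j)$ as follows.

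- If $\pi'/n_p\ge\varepsilon/2$, multiply its $P$-masses by $1\pm\eta\sigma_j$ and keep $U$ fixed.
- Otherwise, multiply its $U$-masses by $1\mp\eta\sigma_j$ and keep $P$ fixed.

Total masses are preserved. Each mass of $(1-\pi')N$ changes by at most $ap\eta\le\pi'p$, so $N$ remains a distribution.

In both cases, $bU-aP$ has masses $\mp ap\eta\sigma_j$ on the pair. The Bayes classifier labels one point of each pair negative, so it lies in $\mathcal G_D$, and its risk is at most $r$. Put $\tau_j=\widehat f(2j-1)-\widehat f(2j)$. By Eq. (1),

$$\mathcal R(\widehat g)-\mathcal R(g^*)\ge\frac{r\eta}2Y,\qquad Y=1-\frac1d\sum_j\sigma_j\tau_j\in[0,2].$$

If two sign vectors differ in $l$ places, the Kullback–Leibler divergence between their sample laws is at most

$$l\cdot\frac{2r}{d\varepsilon}\cdot2\eta\ln\frac{1+\eta}{1-\eta}\le\frac{10\,l\,r\eta^2}{d\varepsilon}.$$

First take $\eta^2=d\varepsilon/(20r)$ and draw $\sigma$ uniformly. Pinsker's inequality bounds the total variation distance between neighbors by $1/2$. Hence $\mathbb E[\sigma_j\tau_j]\le1/2$ and $\mathbb EY\ge1/2$. It follows that $\Pr(Y\ge1/4)\ge1/7>\delta$. For some $\sigma$, this gives the lower bound $c\sqrt{rD\varepsilon}$.

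Next take $\eta^2=\varepsilon\ln(1/(4\delta))/(20r)$ and $\sigma=\pm(1,\ldots,1)$. By the Bretagnolle–Huber inequality, every test between two laws errs under one of them with probability at least $e^{-\mathrm{KL}}/4$. Here this exceeds $\delta$. When the test based on the sign of $\sum_j\tau_j$ errs, we have $Y\ge1$. Since $\ln(1/(4\delta))\ge\iota/9$, we obtain $c\sqrt{r\iota\varepsilon}$.

Both choices have $\eta\le1/2$, because $r\ge(D+\iota)\varepsilon$.

**The logarithmic term.** Coupon-collector constructions are known to defeat some consistent learners in supervised learning [Auer and Ortner, 2007]. Classes with a few negative points also appear in the PU lower bounds of Mansouri and Ben-David [2025]. We spread the norm budget over many such points and hide them among unseen positives.

Let $t=\ln(b\pi/r)$. If $t<6$, the logarithmic term is at most $7D\varepsilon$ and is already covered. Otherwise set

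$$M=\lceil4n_p/t\rceil,\qquad \mu=b\pi/M,\qquad d=\lfloor r/\mu\rfloor.$$

From $r\ge Db\pi t/n_p$ we get $n_p\ge t$ and $r/\mu\ge4D$. Consequently,

$$4\le M\le5n_p/t,\qquad D\le d\le Me^{-t},\qquad 3r/4\le d\mu\le r.$$

Draw a uniformly random $d$-element subset $A$ of $\{1,\ldots,M+d\}$. Let $P$ be uniform on the other $M$ points. Give each point of $A$ the $N$-mass $\mu/(1-\pi')$, which is possible because $r\le1-\pi'$. All $M+d$ points then have $U$-mass $\pi/M$, so the U sample is independent of $A$.

The function $g_v$ with $v=\sqrt{D/d}\,\mathbf 1_A$ lies in $\mathcal G_D$. Therefore

$$\mathcal R(g^*)\le d\mu-\mu\sqrt{Dd}\le r.$$

Let $T\supseteq A$ be the set of points in $\{1,\ldots,M+d\}$ absent from the P sample. Then

$$\mathbb E|T\setminus A|=M(1-1/M)^{n_p}\ge Me^{-t/2}\ge20d.$$

The indicators of absence are negatively correlated, so the variance of $|T\setminus A|$ is at most its mean. Chebyshev's inequality gives $\Pr(|T|\ge10d)\ge4/5$.

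For a set $S$, write $q(S)=\sum_{j\in S}(1-\widehat f(j))$. Since $\pi'/M\ge\mu$,

$$\mathcal R(\widehat g)\ge\mu\big(d-q(A)+q(T\setminus A)\big)=\mu\big(d+q(T)-2q(A)\big).$$

Given the data and the learner's randomness, $A$ is uniform among the $d$-element subsets of $T$. When $|T|\ge10d$, the conditional mean of $q(A)$ is at most $q(T)/10$. By Markov's inequality, $q(A)\le q(T)/2$ with conditional probability at least $4/5$.

Thus, for some $A$, with probability at least $16/25$,

$$\mathcal R(\widehat g)-\mathcal R(g^*)\ge\mu\sqrt{Dd}\ge\sqrt{\frac{3\,rDb\pi t}{20\,n_p}}.$$

Finally, $\ln(1+b\pi/r)\le2t$. □

## F Proof of Corollary 3

For the upper bound, the comparator of Lemma 2 is binary-valued. We may therefore call $\mathrm{Screen}(V,D,1)$ in Step 4. The bound on the number of nonblank items now gives

$$\beta\Gamma\le CD\beta\Big(1+\ln\Big(1+\frac{b\pi}r\Big)+\ln\frac r{D\beta}\Big)\le C\big(\Delta(r)+\sqrt{rD\varepsilon}\big)\le Cr,$$

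where we used $\ln z\le\sqrt z$. Inequalities (12) and (13) follow as before. In Step 5 take $\gamma=\sqrt{(D+\iota)\varepsilon/r}$. Adding (12) and (14) proves the bound.

For the lower bound, restrict $\mathcal G_D$ to Boolean vectors $v$. The first construction of Section E uses only such vectors. In the second, take $d=\lfloor D\rfloor$ and $v=\mathbf 1_A$. We still have $d\le Me^{-t}$ and $d\mu\le r$. Now $\mathcal R(g^*)=0$, and the same argument gives $\mathcal R(\widehat g)\ge d\mu\ge cDb\pi t/n_p$ with probability at least $16/25$. When $t<6$, we have $\Delta^-(r)\le8(D+\iota)\varepsilon\le8\sqrt{r(D+\iota)\varepsilon}$, so the first construction suffices. □
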